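# A Short Convergence Proof for a Spectral-Type Conjugate Gradient Method in Nonsmooth Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Q. Li proposed a spectral-type conjugate gradient method that minimizes a nonsmooth convex function through approximate evaluations of its Moreau-Yosida regularization $F$, and proved that $\liminf_{k\to\infty}\|\nabla F(x^k)\|=0$. We give a short proof of this theorem. The approximate value and gradient define a quadratic that majorizes $F$ exactly, so the gradient error never enters the analysis of the line search. The proof applies to every infinite run of the method, provided that the objective is bounded below and the tolerances $\varepsilon_k$ are summable. It needs neither the bounded level set nor the condition $\sum\sqrt{\varepsilon_k}<\infty$ used in the original analysis.

**Key words.** nonsmooth convex minimization, spectral-type conjugate gradient method, Moreau-Yosida regularization, quadratic majorant, global convergence

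## 1 Introduction

Consider the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f:R^n\to R$ is convex and possibly nondifferentiable. For a fixed $\lambda>0$, the Moreau-Yosida regularization

$$F(x)=\min_{z\in R^n}\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\} \tag{1.2}$$

is differentiable and has the same minimizers as $f$. An implementable method for minimizing $F$ solves the inner problem (1.2) only up to a tolerance $\varepsilon_k$ at iteration $k$.

Fukushima and Qi [3] developed a Newton-type method of this kind. Li [6] did the same for the spectral-type Fletcher-Reeves (SVFR) direction of Lu et al. [7], which is related to the method of Zhang, Zhou and Li [9]. Other conjugate gradient directions are treated in [5, 8, 10]. The main theorem of [6], Theorem 4.3, states that $\liminf_{k\to\infty}\|\nabla F(x^k)\|=0$. Its proof, the only one known to us, assumes that $f$ is bounded below, that a certain level set of $F$ is bounded, and that $\sum\sqrt{\varepsilon_k}<\infty$.

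Most of that proof concerns the line search. A continuity argument shows that the search terminates. The mean value theorem and the Lipschitz continuity of $\nabla F$ then bound the step from below. Replacing the true gradient by the computed one leaves an error of order $\sqrt{\varepsilon_k}/\|d^k\|$ in this bound, where $d^k$ is the search direction. To obtain a Zoutendijk-type condition, the errors are summed using a gradient bound on the level set. The same error appears in the recent analysis of a different method by Jauny and Kumar [5, Lemma 3.2], who control it by assuming $\varepsilon_k=o(\|d^k\|^2)$.

We avoid this error altogether. An approximate proximal point of $x$ is also a candidate in the inner problem at every trial point. It therefore gives a quadratic upper bound on $F$ whose coefficients are exactly the computed value and gradient. This one inequality yields both termination of the line search and a step bound with no error term. It replaces Proposition 3.2, the bounds (4.1)-(4.2) and Lemma 4.2 of [6], and only a telescoping sum remains of Lemma 4.1 there. The true gradient is needed only in the last line of the convergence proof.

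The majorant itself is elementary, and we claim only its use here. The idea of describing inexact information by a quadratic upper model is found in Devolder, Glineur and Nesterov [2], who treat the Moreau-Yosida regularization under a different accuracy criterion. The estimates on the directions and the final comparison with the harmonic series are those of [6], and follow the pattern of Dai and Yuan [1]. We prove them in full, obtaining the growth estimate from Pythagoras' theorem.

Section 2 derives the majorant. Section 3 states the algorithm and estimates its directions and steps. Section 4 proves the theorem, and Section 5 closes with some remarks.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm.

## 2 Preliminaries

The only result we quote is the following standard one [4, Chapter XV]: *for convex $f:R^n\to R$, the function $F$ is finite, convex and differentiable on $R^n$.* Write $g=\nabla F$.

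For $x\in R^n$ and $\varepsilon>0$, fix any point $p=p^a(x,\varepsilon)$ that solves (1.2) to within $\varepsilon$ in value, and put

$$F^a(x,\varepsilon)=f(p)+\frac1{2\lambda}\|x-p\|^2,\qquad g^a(x,\varepsilon)=\frac{x-p}{\lambda}.$$

Thus

$$\inf f\le F^a(x,\varepsilon)\le F(x)+\varepsilon. \tag{2.1}$$

The first inequality below is the majorant. The second is due to Fukushima and Qi [3], and here it follows from the first.

**Proposition 2.1** *For all $x,v\in R^n$ and $\varepsilon>0$,*

$$F(x+v)\le F^a(x,\varepsilon)+\langle g^a(x,\varepsilon),v\rangle+\frac1{2\lambda}\|v\|^2, \tag{2.2}$$

$$\|g(x)-g^a(x,\varepsilon)\|^2\le 2\varepsilon/\lambda. \tag{2.3}$$

**Proof.** With $p=p^a(x,\varepsilon)$, definition (1.2) gives $F(x+v)\le f(p)+\frac1{2\lambda}\|(x-p)+v\|^2$. Expanding the square gives (2.2).

By convexity, $F(x)+\langle g(x),v\rangle\le F(x+v)$. Hence (2.2) and (2.1) give

$$\langle g(x)-g^a(x,\varepsilon),v\rangle\le\varepsilon+\frac1{2\lambda}\|v\|^2 .$$

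Taking $v=\lambda(g(x)-g^a(x,\varepsilon))$ yields (2.3). □

## 3 SVFR Type Algorithm Description

For iterates $x^k$, tolerances $\varepsilon_k$ and directions $d^k$, abbreviate

$$F_k=F^a(x^k,\varepsilon_k),\qquad h_k=g^a(x^k,\varepsilon_k),\qquad s_k=-\langle h_k,d^k\rangle .$$

The directions of [6] are

$$d^0=-h_0,\qquad d^k=-\theta_kh_k+\beta_kd^{k-1}\quad(k\ge1), \tag{3.1}$$

where

$$\beta_k=\frac{\|h_k\|\,|\langle h_{k-1},h_k\rangle|}{\|h_{k-1}\|^3},\qquad \theta_k=\frac{|\langle d^{k-1},h_k\rangle|+s_{k-1}}{\|h_{k-1}\|^2}.$$

**Algorithm 1** (Li [6])

**Step 0** Fix $\sigma_1,\rho\in(0,1)$, $\sigma_2>0$, $x^0\in R^n$ and $\varepsilon_0>0$. Start with $k=0$.

**Step 1** Evaluate $F_k$ and $h_k$, and form $d^k$ by (3.1).

**Step 2** Pick $\varepsilon_{k+1}\in(0,\varepsilon_k)$. Take for $\alpha_k$ the first $\tau$ among $1,\rho,\rho^2,\dots$ that satisfies

$$F^a(x^k+\tau d^k,\varepsilon_{k+1})\le F_k-\sigma_1\tau s_k-\sigma_2\tau^2\|d^k\|^2+\varepsilon_k. \tag{3.2}$$

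Put $x^{k+1}=x^k+\alpha_kd^k$, increase $k$ by one and return to Step 1.

The formula for $d^{k+1}$ divides by $\|h_k\|$, so an infinite run has $h_k\ne0$ for all $k$. This is implicit in [6], and we adopt the same convention (see also Section 5). Define

$$S_k=\sum_{i=0}^k\frac1{\|h_i\|^2}.$$

**Lemma 3.1** *The directions* (3.1) *satisfy*

$$s_k\ge\|h_k\|^2\qquad\text{and}\qquad\|d^k\|^2\le s_k^2S_k .$$

**Proof.** Both relations are equalities for $k=0$. Assume that they hold for $k-1$, and let $b=\|h_k\|^2/\|h_{k-1}\|^2$. The Cauchy-Schwarz inequality gives $0\le\beta_k\le b$, so by (3.1)

$$s_k=b\,s_{k-1}+b\,|\langle d^{k-1},h_k\rangle|-\beta_k\langle d^{k-1},h_k\rangle\ge b\,s_{k-1}.$$

Hence $s_k\ge\|h_k\|^2$ and $s_k\ge\beta_ks_{k-1}\ge0$.

The component of $d^k$ along $h_k$ has length $s_k/\|h_k\|$. By (3.1), its component orthogonal to $h_k$ equals that of $\beta_kd^{k-1}$. Therefore

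$$\|d^k\|^2\le\frac{s_k^2}{\|h_k\|^2}+\beta_k^2\|d^{k-1}\|^2\le\frac{s_k^2}{\|h_k\|^2}+(\beta_ks_{k-1})^2S_{k-1}\le s_k^2S_k.\qquad\square$$

The majorant now settles the line search. Set

$$\kappa=\frac{1-\sigma_1}{\sigma_2+1/(2\lambda)},\qquad c=\min\{1,\rho\kappa\}.$$

**Proposition 3.2** *Step 2 ends after finitely many trials, and $\alpha_ks_k\ge c/S_k$.*

**Proof.** By (2.1), (2.2) and $\varepsilon_{k+1}<\varepsilon_k$,

$$F^a(x^k+\tau d^k,\varepsilon_{k+1})\le F(x^k+\tau d^k)+\varepsilon_k\le F_k-\tau s_k+\frac{\tau^2}{2\lambda}\|d^k\|^2+\varepsilon_k .$$

So (3.2) holds for every $\tau>0$ with $\tau\|d^k\|^2\le\kappa s_k$. Since $s_k>0$, the search ends.

If $\alpha_k=1$, Lemma 3.1 gives $\alpha_ks_k\ge\|h_k\|^2\ge1/S_k$. Otherwise the trial step $\alpha_k/\rho$ was rejected, so $\alpha_ks_k>\rho\kappa s_k^2/\|d^k\|^2\ge\rho\kappa/S_k$, again by Lemma 3.1. □

## 4 Global Convergence

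We use two assumptions.

**B1** $\inf f>-\infty$.

**B2** $\sum_{k=0}^\infty\varepsilon_k<\infty$.

Both follow from the hypotheses of [6]. Condition B1 is assumption A1 there. Assumption A2 there requires the set $\{x\mid F(x)\le F(x^0)+\sum_k\varepsilon_k\}$ to be bounded. This forces B2, since the set would otherwise be all of $R^n$. The condition $\sum\sqrt{\varepsilon_k}<\infty$ of [6, Lemma 4.1] also implies B2. The following theorem therefore contains [6, Theorem 4.3].

**Theorem 4.1** *Let $f:R^n\to R$ be convex, and let $\{x^k\}$ be an infinite sequence produced by Algorithm 1. If* B1 *and* B2 *hold, then*

$$\liminf_{k\to\infty}\|g(x^k)\|=0 .$$

**Proof.** By (3.2) and Proposition 3.2, $\sigma_1c/S_k\le F_k-F_{k+1}+\varepsilon_k$. Summing and using $F_{k+1}\ge\inf f$, we obtain

$$\sigma_1c\sum_{k=0}^\infty\frac1{S_k}\le F_0-\inf f+\sum_{k=0}^\infty\varepsilon_k<\infty. \tag{4.1}$$

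Let $\delta=\inf_k\|h_k\|$. Then $1/S_k\ge\delta^2/(k+1)$, so (4.1) forces $\delta=0$. As no $h_k$ vanishes, this means that $\liminf_{k\to\infty}\|h_k\|=0$. Finally, $\|g(x^k)-h_k\|^2\le2\varepsilon_k/\lambda\to0$ by (2.3). □

## 5 Concluding remarks

The majorant (2.2) lets the line search be analysed entirely in terms of the quantities that the algorithm computes. This shortens the proof of Li's theorem and weakens its hypotheses to B1 and B2. For example, the tolerances $\varepsilon_k=(k+1)^{-2}$ are now admissible, and $f$ need not attain its infimum.

If some $h_k$ vanishes, then $d^k=0$, the step $\tau=1$ is accepted, and (3.1) leaves $d^{k+1}$ undefined. Theorem 4.1 remains true if the method is then restarted with $d^{k+1}=-h_{k+1}$. With infinitely many restarts, (2.3) gives the conclusion along the indices where $h_k=0$. With finitely many, the theorem applies to the run that begins at the last restart.
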